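# Uniform Sparsity Pattern Recovery in Polynomial Time from $O(k)$ Designed Measurements at Quasi-Polynomial SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the recovery of a $k$-sparse vector in $\mathbb R^n$ from $m$ noisy linear measurements. The matrix may be designed, but one matrix and one polynomial-time decoder must serve every signal and every noise vector. Among the classical methods, $\ell^1$ minimization needs order $k\log(n/k)$ measurements at any signal-to-noise ratio (SNR), while Prony's method uses $O(k)$ measurements and amplifies noise exponentially in $k$. It is shown that, for each fixed $\epsilon>0$, $O(k)$ measurements suffice with noise amplification $2^{O(\log^{1+\epsilon}(n/k))}$ in the $\ell^1$ norm. More generally, any amplification $\kappa\ge16$ is attained with $O(k+k\log(n/k)/(\log\kappa)^{1-\epsilon})$ measurements. Apart from constants and the $\epsilon$ in the exponent, this matches the necessary condition for decoders of unlimited complexity. In particular, $O(k(\log n)^\epsilon)$ measurements give the exact sparsity pattern once the product of SNR and minimum-to-average ratio (MAR) exceeds a fixed polynomial in $n$. The matrices are structured rather than i.i.d., and the constants are large and depend on $\epsilon$.

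**Index Terms**—compressed sensing, expander graphs, Prony's method, sparsity pattern, stability, superposition coding, uniform recovery

## I. Introduction

Suppose a vector $x\in\mathbb R^n$ with $k$ nonzero entries is observed through $y=Ax+d$, where $A\in\mathbb R^{m\times n}$ is known and $d$ is noise. The positions of the nonzero entries, called the *sparsity pattern*, take about $k\log(n/k)$ bits to describe. A real measurement at high SNR carries many bits, so the required number of measurements should fall toward $O(k)$ as the SNR grows.

Fletcher, Rangan and Goyal [1] observed that the familiar efficient detectors do not behave this way. With i.i.d. Gaussian matrices, thresholding, lasso and orthogonal matching pursuit all appear to retain a logarithmic factor as the noise vanishes. They attributed this to *self-noise*, the interference among the components of $x$, and asked whether a practical algorithm can approach the scaling $m=O(k)$ at high SNR.

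We consider this question for designed matrices and *uniform* recovery. The positions, amplitudes and noise may all be chosen by an adversary who knows $A$. This is the real-valued counterpart of asking a code to correct every pattern of $k$ errors.

### A. Related Work

Uniform recovery in polynomial time is understood at two extremes. At one, $\ell^1$ minimization has constant noise amplification with $O(k\log(n/k))$ measurements [2], [3]. No choice of matrix lets it succeed with fewer, even without noise [4]. At the other, Prony's method works with $2k$ Vandermonde measurements [5], but these matrices are exponentially ill-conditioned on clustered supports [6].

Between the extremes, Do Ba, Indyk, Price and Woodruff [7] showed that amplification $\kappa$ requires order $k\log(n/k)/\log\kappa$ measurements. The closest positive result is that of Price and Woodruff [8], who attain this order up to a factor $\log^*k$. Their guarantee is nonuniform, since the signal is fixed before the matrix is drawn. Spatial coupling [9] and power shaping [10] also overcome self-noise, again with nonuniform guarantees.

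The logarithm can also be removed by nonconvex $\ell^p$ minimization [11], for which no polynomial-time algorithm is known, or by restricting to integer signals [12]. We know of no earlier polynomial-time method that recovers all real $k$-sparse vectors from $o(k\log(n/k))$ measurements with polynomial, or even quasi-polynomial, noise amplification when $k=n^\theta$ and $0<\theta<1$.

Our construction borrows several ideas:

- nested local syndromes, from generalized concatenated codes [13];
- separation by power, from superposition coding [14];
- weighted multiscale sums with tree-structured approximations, from Indyk and Price [15];
- alternation between residual estimation and pruning, from [16], [17];
- spreading coded blocks over an expander, from [18].

### B. Preview of Main Results

Theorem 1 gives $m=O(k)$ with $\log\kappa=O(\log^{1+\epsilon}(n/k))$. Theorem 2 gives a tradeoff that is nearly optimal over the whole range of $\kappa$.

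The main new step is a linear reduction that divides $\log(n/k)$ by a large factor while multiplying the sparsity only by an absolute constant. An expander achieves the same division, but multiplies the sparsity by the factor itself. Our reduction pays in precision instead.

**Table I. Uniform recovery with noise amplification $\kappa$, for large $n/k$ and fixed $\epsilon,\delta>0$**

| | Measurements | $\log\kappa$ |
|---|---|---|
| Necessary for any decoder | $\Omega(k+k\log(n/k)/\log\kappa)$ | any |
| $\ell^1$ minimization | $\Theta(k\log(n/k))$ | $O(1)$ |
| Prony's method | $O(k)$ | $\Omega(k\log(n/k))$ |
| Theorem 1 | $O(k)$ | $O(\log^{1+\epsilon}(n/k))$ |
| Theorem 2 | $O(k+k\log(n/k)/(\log\kappa)^{1-\epsilon})$ | any value $\ge4$ |
| Theorem 2 with $\kappa=n^\delta$ | $O(k(\log n)^\epsilon)$ | $\delta\log n$ |

### C. Paper Organization

Section II defines the guarantee and reviews its known limits. Section III states the result for $O(k)$ measurements and outlines the construction. Section IV gives the tradeoff and its consequences for pattern detection, and Section V concludes. The theorems are proved in the Appendix.

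## II. Problem Statement

Logarithms are to base 2 and $n\ge2k$. A vector is $k$-sparse if it has at most $k$ nonzero entries. An unmarked norm $\|\cdot\|$ is the $\ell^1$ norm or the matrix norm it induces.

**Definition 1:** An $(n,k,\kappa)$-*scheme* consists of a rational matrix $A\in\mathbb R^{m\times n}$ with $\|A\|\le1$ and a decoder. Given any $y\in\mathbb R^m$ and a tolerance $\eta>0$, the decoder returns $\hat x$ such that
$$\|\hat x-x\|\le\kappa\,(\|y-Ax\|+\eta)\quad\text{for every $k$-sparse }x. \tag{1}$$
A family of schemes is *efficient* if the decoder runs in time polynomial in $n$ and the bit length of $(y,\eta)$.

The tolerance only tells an iterative decoder when to stop. Deleting columns from a scheme gives a scheme with the same $\kappa$.

### A. Normalizations

For $x$ with exactly $k$ nonzero entries, let $a$ be their smallest magnitude. We use the ratios of [1], with realized energies in place of expectations:
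$$\mathsf{SNR}=\frac{\|Ax\|_2^2}{\|d\|_2^2},\qquad \mathsf{MAR}=\frac{a^2}{\|x\|_2^2/k}.$$
Since $\|d\|\le\sqrt m\|d\|_2$ and $\|Ax\|_2\le\|x\|\le\sqrt k\|x\|_2$,
$$\|d\|\le ak\sqrt{m/(\mathsf{SNR}\cdot\mathsf{MAR})}.$$
If $\|\hat x-x\|<a$, the $k$ entries of $\hat x$ that are largest in magnitude give the sparsity pattern. A scheme run with $\eta\le a/(2\kappa)$ therefore detects the pattern exactly whenever
$$\mathsf{SNR}\cdot\mathsf{MAR}>4\kappa^2k^2m. \tag{2}$$

### B. Review of Necessary Conditions

Taking $y=Ax$ and $\eta\to0$ in (1) gives $\|x-x'\|\le\kappa\|Ax-Ax'\|$ for all $k$-sparse $x,x'$. Thus $m\ge2k$.

There are at least $(n/4k)^{k/2}$ sets of size $k$ whose pairwise intersections are smaller than $k/2$ [19, Lemma 10.12]. The matrix $A$ maps their normalized indicators to $1/\kappa$-separated points of the unit ball. Comparing volumes, as in [7], yields
$$m\ge\max\left\{2k,\ \frac{k\log(n/4k)}{2\log(1+2\kappa)}\right\}. \tag{3}$$

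Consecutive Fourier measurements, as used by Prony's method, are far from this limit. If $z$ holds the coefficients of a finite difference of order $k-1$ on adjacent columns, the first $m$ normalized Fourier rows give $\|Az\|\le(\pi m/n)^{k-1}\|z\|$.

## III. Sufficient Condition with $O(k)$ Measurements

**Theorem 1:** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n\ge2k$, there is an efficient $(n,k,\kappa)$-scheme with
$$m\le C_\epsilon k,\qquad\log\kappa\le C_\epsilon(\log(n/k))^{1+\epsilon}.$$

*Proof:* See Appendix B. ∎

*Remarks:*

1) By (3), $m=O(k)$ forces $\log\kappa=\Omega(\log(n/k))$ for large $n/k$. The exponent $1+\epsilon$ therefore cannot be lowered below 1, even with unlimited computation.

2) The quantity $\log\kappa$ is the number of bits of precision lost in decoding. For $k=n^\theta$, Prony's method loses order $k\log n$ bits, and the theorem loses $O((\log n)^{1+\epsilon})$.

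3) The amplification depends only on $n/k$. With linear sparsity it is constant, while the bound on $m/k$ does not grow as $k/n$ decreases.

4) The decoder is deterministic. The matrix is drawn once, in polynomial time, and with probability at least $0.9$ it satisfies (1) for all signals simultaneously. The degree of the polynomial running time depends on $\epsilon$.

*Outline of the construction:* Place the columns at the leaves of a forest. Attach a short list of Vandermonde moments to every node, with weights that fall steeply with depth and with the order of the moment.

A subtree containing few nonzero entries is dominated by a proportional number of its moments. Subtrees containing many nonzero entries are rare. As a result, the weighted moments of every sparse vector are close to an $O(k)$-sparse vector whose support has a short description (Lemma 1). Such a vector can be hashed to a recovery problem with a much smaller ratio $n/k$ (Lemma 5).

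Solving that problem gives approximate moments. A dynamic program converts them back to a sparse vector (Lemma 2), and repeating on the residual halves the error each time (Lemma 3). The reduction is applied $O(1/\epsilon)$ times.

## IV. Tradeoff Between Measurements and SNR

**Theorem 2:** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n\ge2k$ and $\kappa\ge16$, there is an efficient $(n,k,\kappa)$-scheme with
$$m\le C_\epsilon\left(k+\frac{k\log(n/k)}{(\log\kappa)^{1-\epsilon}}\right).$$

*Proof:* See Appendix C. ∎

**Corollary 1:** Fix $\epsilon,\delta\in(0,1)$, and let $C$ be sufficiently large in terms of them. In each case below, a single matrix and an efficient decoder, run with $\eta\le a/(2\kappa)$, find the exact pattern for every $x$ with $k$ nonzero entries and every $d$ meeting the stated condition.

(a) $m\le Ck$, provided $\mathsf{SNR}\cdot\mathsf{MAR}\ge k^3\,2^{C\log^{1+\epsilon}(n/k)}$.

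(b) $m\le Ck(\log n)^\epsilon$, provided $\mathsf{SNR}\cdot\mathsf{MAR}\ge k^3n^\delta$ and $n\ge C$.

*Proof:* Apply (2) to Theorem 1, and to Theorem 2 with $\kappa=n^{\delta/3}$. ∎

*Remarks:*

1) If $n/k\to\infty$, any growing $\kappa$ gives $m=o(k\log(n/k))$. Thus efficient uniform recovery benefits from reduced noise well before the Prony regime.

2) Exact sparsity is not required. If $\sigma_k(x)$ is the $\ell^1$ distance from $x$ to the $k$-sparse vectors, then (1) implies
$$\|\hat x-x\|\le(\kappa+1)\sigma_k(x)+\kappa(\|d\|+\eta)\quad\text{for all }x\in\mathbb R^n.$$
Theorem 2 therefore gives efficient uniform $\ell^1/\ell^1$ recovery that nearly meets the bound of [7] for large approximation factors.

## V. Conclusions

We have studied uniform recovery of real sparse vectors with designed matrices. There are two main findings.

- *Self-noise can be overcome uniformly.* A polynomial-time decoder attains $m=O(k)$ for all signals when $\mathsf{SNR}\cdot\mathsf{MAR}$ is quasi-polynomial.
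- *Efficiency costs little at any noise level.* The necessary condition (3) is met up to a factor $O((\log\kappa)^\epsilon)$.

We have not shown that $m=O(k)$ and polynomial $\kappa$ can be attained together, which is the case $\epsilon=0$. The bound on $m/k$ is exponential in $1/\epsilon$ and too large for practical use. The matrices are sampled rather than explicit, and the results do not apply to the i.i.d. Gaussian matrices of [1].

## Appendix

Constants in $O(\cdot)$ are absolute unless stated otherwise. Two standard decoders and the interpolation bound (9) are collected in Appendix D.

### A. Deterministic Reduction to a Structured Model

Fix integers $q\ge2$, $B\ge1$ and $t=2^r$ with $2\le t\le k$. Take $R=\lceil k/t\rceil\le2k/t$ complete $q$-ary trees of depth $B$. Each leaf, called a *cell*, holds $t$ columns. A tree then holds $N=tq^B$ columns, and the forest holds at least $kq^B$. We identify a node with the set of columns below it.

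Give the columns of each tree the distinct positions $p_j\in\{1/N,2/N,\dots,1\}$. For a node $u$ and $0\le\alpha<t$, define the moment
$$\mu_\alpha(u;z)=\sum_{j\in u}z_jp_j^\alpha.$$
For an integer $\Gamma\ge2$, to be chosen later, define the *features* of $z$ at a node $u$ of depth $h$ by
$$(Zz)_{u,\alpha}=\omega(h,\alpha)\,\mu_\alpha(u;z),\qquad\omega(h,\alpha)=\Gamma^{-h(r+1)-\lceil\log(\alpha+1)\rceil}.$$

For a feature vector $\xi$, let $\|\xi\|_u$ be the norm of its entries at $u$. Let $\|\xi\|_{\downarrow u}$ also include all descendants of $u$. Write $X\lesssim Y$ if $X\le N^{Ct}Y$ for an absolute constant $C$. This factor does not depend on $k$ or $\Gamma$.

Each column contributes to $t(B+1)\le N$ features. This fact, together with (9) applied in each cell, gives
$$\|Zz\|\le N\|z\|,\qquad\|z\|\lesssim\Gamma^{(B+1)(r+1)}\|Zz\|. \tag{4}$$

We will also use the following *gap property*. Let $u$ have depth $h$, and let $0\le\ell\le r$. The first $2^\ell$ features at $u$ have weights at least $\Gamma^{-h(r+1)-\ell}$. Every other feature at or below $u$ has weight at most $\Gamma^{-1}$ times this number.

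A *crown* is a possibly empty set $\mathcal T$ of non-cell nodes that is closed under taking parents. Its *frontier* consists of the nodes outside $\mathcal T$ that are roots or have their parent in $\mathcal T$. The frontier nodes partition the columns. A node of $\mathcal T$ is *minimal* if it has no child in $\mathcal T$.

A non-cell node is *heavy* for $z$ if it contains more than $t/2$ nonzero entries of $z$. The heavy nodes form a crown. If $z$ is $s$-sparse, this crown has at most $2s/t$ minimal nodes, and at most $2s/t$ nodes at each depth.

Call a feature vector *admissible* if it is supported on a set of at most $56k$ features with two properties:

- at each node, the set is an initial segment of the indices $\alpha$;
- the set lies at the roots and at the children of at most $14kB/t$ nodes.

Admissibility does not depend on $\Gamma$.

**Lemma 1:** For every $7k$-sparse $z$ there is an admissible $\xi$ with $\|Zz-\xi\|\lesssim\Gamma^{-1}\|Zz\|$.

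*Proof:* Use the crown of heavy nodes. We form $\xi$ by keeping three kinds of features of $Zz$ and discarding the rest.

*Frontier nodes.* A frontier node $u$ of depth $h$ has $e\le t$ nonzero entries. If $e=0$, keep nothing. Otherwise let $\ell=\lceil\log e\rceil$ and keep the first $2^\ell<2e$ features at $u$. By (9), the restriction $z_u$ of $z$ to $u$ satisfies
$$\|z_u\|\lesssim\Gamma^{h(r+1)+\ell}\|Zz\|_u.$$
By the gap property, the discarded features at and below $u$ have norm $\lesssim\Gamma^{-1}\|Zz\|_u$. At most $14k$ features are kept in this way.

*Heavy nodes that are roots or have a heavy sibling.* There are at most twice as many of these as there are minimal heavy nodes, hence at most $28k/t$. Keep all their features, at most $28k$ in total.

*Other heavy nodes.* Such a node $u$ has a parent $P$, and all its siblings are frontier nodes. Keep at $u$ the longest initial segment kept at any sibling. This adds at most $14k$ features in total. Moments are additive over children, so
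$$(Zz)_{u,\alpha}=\Gamma^{-(r+1)}(Zz)_{P,\alpha}-\sum_{u'\text{ sibling of }u}(Zz)_{u',\alpha}.$$
If $\alpha$ is discarded at $u$, it is discarded at every sibling. Different nodes of this kind have different parents. Their discarded features therefore have total norm at most $\Gamma^{-1}\|Zz\|$ plus the norm discarded at frontier nodes.

In all, at most $56k$ features are kept. They lie at roots and at children of heavy nodes, and there are at most $14kB/t$ heavy nodes. ∎

**Lemma 2:** From any feature vector $\zeta$ one can compute in polynomial time a $6k$-sparse $x'$ such that
$$\|Zx'-\zeta\|\lesssim\|Zx-\zeta\|\quad\text{for every $k$-sparse }x.$$

*Proof:* For $u$ of depth $h$, let $\nu_\alpha(u)=\zeta_{u,\alpha}/\omega(h,\alpha)$ be the moments suggested by $\zeta$.

*1) Local fits.* For each node $u$ and each $s\in\{2,4,8,\dots,t\}$, apply Lemma 6 to the columns of $u$ and the first $s$ entries of $\nu(u)$. Call the resulting $s$-sparse vector $f_{u,s}$, and put $f_{u,0}=0$.

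Suppose that $x_u$ has at most $s/2$ nonzero entries, or that $u$ is a cell and $s=t$. We claim that
$$\|Zf_{u,s}-\zeta\|_{\downarrow u}\lesssim\|Zx-\zeta\|_{\downarrow u}. \tag{5}$$
This is immediate for $s=0$. For $s=2^\ell$, the first $s$ features of $f_{u,s}$ at $u$ equal those of $\zeta$, and Lemma 6 gives
$$\|f_{u,s}-x_u\|\lesssim\Gamma^{h(r+1)+\ell}\|Zx-\zeta\|_u.$$
By the gap property, the other features of $f_{u,s}-x_u$ at and below $u$ have norm $\lesssim\|Zx-\zeta\|_u$. The triangle inequality proves (5).

*2) Choice of a plan.* A *plan* is a crown $\mathcal T$ together with a size $s_u\in\{0,2,4,8,\dots,t\}$ for each frontier node. Write $f_u=f_{u,s_u}$, and define
$$\text{cost}=\sum_us_u+t\cdot\#\{\text{minimal nodes of }\mathcal T\},\qquad\text{error}=\sum_u\|Zf_u-\zeta\|_{\downarrow u},$$
with sums over the frontier.

Find a plan of least error $\mathcal E$ among those of cost at most $6k$. This is a knapsack dynamic program on the forest. At each node, tabulate the least error for each cost. Merge the children one at a time, recording whether any of them belongs to $\mathcal T$.

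For a $k$-sparse $x$, consider the plan whose crown is the set of heavy nodes. At a frontier node with $e\ge1$ nonzero entries, take $s_u=\min\{t,2^{\lceil\log2e\rceil}\}<4e$. Take $s_u=0$ if $e=0$. This plan has cost at most $4k+2k$, and (5) applies at each frontier node. Hence
$$\mathcal E\lesssim\|Zx-\zeta\|. \tag{6}$$

*3) Correction on the crown.* Use the computed plan. Put $\tilde\nu(u)=\nu(u)$ for $u\in\mathcal T$, and $\tilde\nu(u)=\mu(u;f_u)$ on the frontier. For $P\in\mathcal T$ of depth $h$, define the defect and its weighted size by
$$\Delta_P=\nu(P)-\sum_{u\text{ child of }P}\tilde\nu(u),\qquad a_P=\sum_\alpha\omega(h+1,\alpha)|\Delta_{P,\alpha}|.$$
Subtract the identity $\mu(P;x)-\sum_u\mu(u;x)=0$ from $\Delta_P$. Each node occurs at most once as a parent and once as a child, and weights decrease with depth. Therefore
$$\sum_Pa_P\le2\|Zx-\zeta\|+\mathcal E. \tag{7}$$

Designate one cell inside each minimal node of $\mathcal T$. For each $P\in\mathcal T$, choose a designated cell inside $P$, and let $g_P$ be the vector on that cell whose $t$ moments are $\Delta_P$. Output
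$$x'=\sum_uf_u+\sum_Pg_P.$$
Its sparsity is at most the cost of the plan.

By induction upward through $\mathcal T$, the terms of $x'$ indexed by $P$ and its descendants have moments exactly $\nu(P)$ at $P$. Thus $Zx'-\zeta$ has only two contributions. The first is the error of the local fits, of norm $\mathcal E$. The second consists of the features of each $g_P$ at nodes strictly below $P$. There are at most $B$ such nodes containing its cell, and each contributes at most $a_P$. So
$$\|Zx'-\zeta\|\le\mathcal E+B\sum_Pa_P,$$
and (6) and (7) finish the proof. ∎

**Lemma 3:** Let $M$ have $m$ rows, with $\|M\|\le1$. Suppose it has an efficient decoder satisfying (1), with a constant $\lambda\ge1$, for all admissible vectors. Then there is an efficient $(kq^B,k,\kappa)$-scheme with $m$ rows and
$$\log\kappa=O\big(Br\,(t\log N+\log\lambda)\big).$$

*Proof:* Let $A=MZ/N$, so that $\|A\|\le1$. One round of the decoder maps a $6k$-sparse $x'$ to a $6k$-sparse $x''$ as follows.

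1. Run the decoder of $M$ on $N(y-Ax')$ with tolerance $\eta$, obtaining $\hat\xi$.
2. Apply Lemma 2 to $\zeta=Zx'+\hat\xi$.
3. Round the nonzero entries of the result to multiples of $\eta/(6kN)$.

Let $x$ be any $k$-sparse vector, and put $d=y-Ax$ and $z=x-x'$. Then $z$ is $7k$-sparse and $N(y-Ax')=MZz+Nd$. Lemma 1 and the guarantee for $M$ give
$$\|\zeta-Zx\|=\|\hat\xi-Zz\|\lesssim\lambda\left(\Gamma^{-1}\|Zz\|+\|d\|+\eta\right).$$
Rounding changes the features by at most $\eta$. By Lemma 2, there is an integer $L\le N^{O(t)}\lambda$, independent of $\Gamma$, such that
$$\|Z(x-x'')\|\le L\left(\Gamma^{-1}\|Zz\|+\|d\|+\eta\right).$$
Choose $\Gamma=2L$. Then
$$\|Z(x-x'')\|\le\tfrac12\|Z(x-x')\|+L(\|y-Ax\|+\eta). \tag{8}$$

To bound the initial error, consider one round with $y=0$ and $x'=0$. Applying (8) to $x$ and also to the zero signal gives
$$\|Zx\|\le2L\|Ax\|+4L\eta.$$

For the actual $y$, we have $\|Ax\|\le\|y\|+\|d\|$. Start from zero and run $\lceil\log(2+\|y\|/\eta)\rceil$ rounds. By (8), the result satisfies
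$$\|Z(x-\hat x)\|\le8L(\|d\|+\eta).$$
Now (4) gives (1) with the stated $\kappa$.

Finally, (8) with $x=0$ shows that every iterate has $\|Zx'\|\le2L(\|y\|+\eta)$. Together with (4) and the rounding, this keeps all bit lengths polynomial. ∎

### B. Proof of Theorem 1

Say that a scheme has *type* $(k,H)$ if it is for sparsity $k$ and length $n=k2^H$.

Appendix A assumes $k\ge t$. If $k<t$ and $H\ge2$, we instead use the first $s=2^{\lceil\log2k\rceil}$ moments at the points $j/n$, each divided by $s$. By Lemma 6, this scheme has fewer than $4k$ rows and $\log\kappa=O(t(H+\log t))$. It meets the bounds of the next two lemmas, so their proofs assume $k\ge t$.

**Lemma 4:** For all integers $k\ge1$ and $H\ge2$, there is an efficient scheme of type $(k,H)$ with $m=O(k)$ and $\log\kappa=O(H^5)$.

*Proof:* Let $\beta$ be the least power of two with $\beta\ge H$. Take $q=2$, $B=H$ and $t=\beta^2$. Split the features at each node into consecutive blocks of length $\beta$.

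An admissible vector uses initial segments at no more than $R+28kB/t\le30k/\beta$ nodes. It therefore meets at most $K=\lfloor86k/\beta\rfloor$ blocks. The total number of blocks is at most $R2^{H+1}\beta\le K2^H$.

Apply Lemma 7 with $h=H$, $w=C_0$ and $D=C_0\beta$. It gives a matrix with $O(K\beta)=O(k)$ rows and $\lambda=16\sqrt\beta$. Since $\log N=O(H)$, Lemma 3 gives $\log\kappa=O(H^4\log H)$. ∎

**Lemma 5:** There is an absolute integer $C_1$ with the following property. Let $B\ge2$ and $w\ge C_0$ be integers with $2^w\ge16B$. Suppose there is an efficient scheme of type $(C_1k,C_1w)$ with $m'$ rows and amplification $\kappa'$. Then there is an efficient scheme of type $(k,Bw)$ with
$$m\le\max\{2m',4k\},\qquad\log\kappa=O\big(B\log B\,(B^4w+\log\kappa')\big).$$

*Proof:* Put $H=Bw$ and $q=2^w$, and let $t$ be the least power of two with $t\ge B^3$. Then $\log N=O(H)$, and there are at most $4k2^H$ features. By Lemma 3, it suffices to recover admissible vectors with $2m'$ rows and $\lambda\le2^{O(H)}\kappa'^2$.

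*1) Hashing.* Divide the features into groups. There is one group for each root, containing its own features. There is also one for each non-cell node, containing the features of its children. This gives at most $R2^H$ groups, each of size at most $qt$.

An admissible vector lies in at most $G=\lfloor16kB/t\rfloor$ groups, and $R\le G\le16k/B^2$. The number of families of at most $G$ groups is at most
$$(e2^H)^G\le2^{32wk/B}.$$
The union of such a family has size at most $U=k2^{2w}$.

Assign the features independently and uniformly to $k2^{40w}$ buckets. Put $s=\lceil k/B\rceil\le2k/B$. List the features of a fixed union, and call a feature a *repeat* if an earlier one has the same bucket. The probability of at least $s$ repeats is at most
$$\binom Us\left(\frac U{k2^{40w}}\right)^s\le(eB2^{-36w})^s\le2^{-35ws}.$$
So, except with probability $2^{-w}$, every union has fewer than $s$ repeats.

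Call a bucket *overfull* if it receives more than $2^{2H}$ features in all. A given feature shares its bucket with at most $4\cdot2^{H-40w}$ others on average. By Markov's inequality, the expected number of features in overfull buckets is at most $16k2^{-40w}$. This number is therefore at most $s$, except with probability $2^{-w}$. Fix an assignment with both properties.

In each bucket that is not overfull, give the features distinct tags $\tau_i\in\{2^{-2H},2\cdot2^{-2H},\dots,1\}$. Let $T\xi$ list, for each such bucket, the pair
$$\Big(\sum_i\xi_i,\ \sum_i\tau_i\xi_i\Big).$$
Then $\|T\|\le2$, and $T\xi$ is $112k$-sparse when $\xi$ is admissible.

*2) Decoding the buckets.* Suppose $T\xi$ is known to within $\rho$ in norm. From the estimated pair $(b_0,b_1)$ of a nonempty bucket, select its feature $i$ that minimizes $|b_1-b_0\tau_i|$, and give it the value $b_0$. Set all other features to zero, including those in overfull buckets. Call the result $\xi^{(1)}$.

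Consider a bucket that is not overfull and in which $\xi$ vanishes outside one feature $i_0$. Let $\rho_0$ be the error in its pair. Then $|b_1-b_0\tau_{i_0}|\le\rho_0$, so
$$|b_0|\,|\tau_i-\tau_{i_0}|\le2\rho_0.$$
Either $i=i_0$ or $|b_0|\le2^{2H+1}\rho_0$. In both cases the error in this bucket is at most $2^{2H+3}\rho_0$.

Fewer than $s$ buckets contain two or more nonzero entries of $\xi$. Together they contain fewer than $2s$ such entries, and each contains at most one nonzero entry of $\xi^{(1)}$. The overfull buckets contain at most $s$ features. Hence
$$\xi-\xi^{(1)}=v+v',\qquad v\text{ is $4s$-sparse},\qquad\|v'\|\le2^{2H+3}\rho.$$

*3) Removing the exceptions.* Let $E$ be the matrix of Lemma 7 with $\beta=1$, $K=4s$, $h=2H$, the present $w$, and $D=2C_0B$. The lemma applies because $4k2^H\le K2^{2H}$. The matrix has at most $32C_0k2^w$ rows, and $Ev$ is $16C_0k$-sparse.

Set $C_1=\max\{112,32C_0\}$. After padding with zeros, both $T\xi$ and $Ev$ are valid signals for the given scheme. If $A'$ is its matrix, define
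$$M=\frac14\begin{bmatrix}A'T\\A'E\end{bmatrix},$$
so that $\|M\|\le1$.

Given $(y_1,y_2)=M\xi+d$, decode $4y_1$ with the given scheme. This estimates $T\xi$ to within $\rho=\kappa'(4\|d\|+\eta)$, and step 2 produces $\xi^{(1)}$.

The vector $4y_2-A'E\xi^{(1)}$ is within $4\|d\|+\|v'\|$ of $A'Ev$. Decoding it with the given scheme, and then with Lemma 7, yields $\hat v$ with
$$\|\hat v-v\|\le16\kappa'(4\|d\|+\|v'\|+\eta).$$
The estimate $\xi^{(1)}+\hat v$ has error at most $2^{O(H)}\kappa'^2(\|d\|+\eta)$, as required. ∎

*Completion of the proof:* Let $J=\lceil5/\epsilon\rceil$, and let $g\ge g_0$ be an integer, where $g_0$ is sufficiently large in terms of $J$. Put $H_i=C_1g^i$. We construct schemes of type $(k,H_i)$ for all $k$, with $m_i(k)$ rows and $\log\kappa\le b_i$.

Lemma 4 gives $m_1(k)=O(k)$ and $b_1=O(g^5)$. Lemma 5 with $B=C_1g$ and $w=g^i$ takes $H_i$ to $H_{i+1}$, with
$$m_{i+1}(k)\le\max\{2m_i(C_1k),4k\},\qquad b_{i+1}\le Cg\log g\,(g^{i+4}+b_i).$$
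By induction, for an absolute constant $C'$,
$$m_J(k)=O((2C_1)^Jk),\qquad b_J\le(C'\log g)^Jg^{J+4}\le g^{J+5}\le H_J^{1+\epsilon}.$$

Take the least $g\ge g_0$ with $H_J\ge\log(n/k)$, and delete the extra columns. Then
$$H_J\le\max\{C_1g_0^J,\ 2\log(n/k)\},$$
which gives the claimed bounds.

For fixed $\epsilon$, all dimensions and all bit lengths of matrix entries are polynomial in $n$. The decoders are nested to the constant depth $J$, so the scheme is efficient. The random choices fail with total probability at most $3J2^{-g}\le0.05$. ∎

### C. Proof of Theorem 2

Let $h=\lceil\log(n/k)\rceil$. For an integer $w\ge C_0$, apply Lemma 7 with $\beta=1$, $K=k$ and $D=\lceil C_0\max\{1,h/w\}\rceil$. The resulting matrix $E$ maps $k$-sparse vectors to $kD$-sparse vectors of length $kD2^{w+1}$.

Follow $E$ by the scheme of Theorem 1 of type $(kD,w+1)$, and run the two decoders in reverse order. For a constant $C$ depending on $\epsilon$, the composition has
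$$m\le Ck(1+h/w),\qquad\text{amplification at most }2^{Cw^{1+\epsilon}}.$$
Take $C$ to be at least the constant of Theorem 1, and set $w=\lfloor((\log\kappa)/C)^{1/(1+\epsilon)}\rfloor$. There are three cases.

- If $w\ge h$, Theorem 1 applies directly.
- If $C_0\le w<h$, the composition gives the result, since $1/(1+\epsilon)\ge1-\epsilon$.
- If $w<C_0$, then $\log\kappa$ is bounded in terms of $\epsilon$. The matrix $E$ alone, with $C_0$ in place of $w$, has $O(kh)$ rows and amplification 16. ∎

### D. Prony and Expander Decoders

The arguments in this section are standard. We include them to fix the quantitative forms used above.

For $s$ distinct points of $\{1/N,\dots,1\}$, the coefficients of each Lagrange basis polynomial have absolute sum at most $(2N)^{s-1}$. Write $\mu_\alpha(f)=\sum_jf_jp_j^\alpha$. If $f$ is supported on at most $s\le N$ grid points, it follows that
$$\|f\|\le s(2N)^s\max_{\alpha<s}|\mu_\alpha(f)|. \tag{9}$$
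The same factor bounds each coefficient of a polynomial of degree less than $s$ in terms of its largest magnitude on any $s$ grid points.

**Lemma 6:** Let $s\ge2$ be even, and let $\Omega$ be a set of at least $s$ grid points. From $\nu\in\mathbb R^s$ one can compute in polynomial time an $s$-sparse $f$ on $\Omega$ whose first $s$ moments equal $\nu$, and for which
$$\|f-x\|\le N^{O(s)}\Delta,\qquad\Delta=\sum_{\alpha<s}|\mu_\alpha(x)-\nu_\alpha|.$$
This holds for every $(s/2)$-sparse $x$ on $\Omega$, and for every $x$ on $\Omega$ if $|\Omega|=s$.

*Proof:* Put $e=s/2$. The $e$ equations
$$\sum_{\alpha=0}^eQ_\alpha\nu_{i+\alpha}=0,\qquad0\le i<e,$$
have a solution with $\max_\alpha|Q_\alpha|=1$. Let $Q$ be the polynomial with these coefficients. Let $S$ consist of the $s$ points of $\Omega$ at which $|Q|$ is smallest. Let $f$ be the vector on $S$ with moments $\nu$.

If $x$ is $e$-sparse, then so is $(x_jQ(p_j))_j$, and each of its first $e$ moments has magnitude at most $\Delta$. By (9),
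$$\sum_j|x_jQ(p_j)|\le N^{O(s)}\Delta.$$
Interpolation on $S$ gives $\max_S|Q|\ge N^{-O(s)}$, so $|Q|\ge N^{-O(s)}$ on $\Omega\setminus S$. Therefore $\|x_{\Omega\setminus S}\|\le N^{O(s)}\Delta$. This bound is trivial for any $x$ if $|\Omega|=s$. Applying (9) to $f-x_S$ finishes the proof. ∎

The last lemma is a block form of the expander argument in [3].

**Lemma 7:** There is an absolute integer $C_0$ with the following property. Let $\beta,K,h\ge1$, $w\ge C_0$ and $D\ge C_0\max\{\beta,h/w\}$ be integers. Consider vectors made of at most $K2^h$ blocks of length $\beta$. There is a matrix $E$ with $2KD2^w$ rows and $\|E\|\le1$, in which each block of columns meets $D$ rows. A linear program computes from any $y$ an estimate with
$$\|\hat z-z\|\le16\sqrt\beta\,\|y-Ez\|$$
for every $z$ supported on at most $K$ blocks. The random construction fails with probability at most $2^{-\beta}$, and at most $2^{-w}$ when $\beta=1$.

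*Proof:* Take a $D\times\beta$ sign matrix $F$ such that, for all $u\in\mathbb R^\beta$,
$$\|Fu\|\ge\tfrac D2\|u\|_2,\qquad\|Fu\|_2\le2\sqrt D\|u\|_2.$$
For $\beta=1$, the all-ones column works. In general, random signs work except with probability $e^{-\Omega(D)}$, by Khintchine's inequality, concentration and a net on the sphere.

For a block $z_j$, put $|z_j|=\|Fz_j\|/D$, and let $|z|=\sum_j|z_j|$. Then $\|z\|\le2\sqrt\beta\,|z|$. By Cauchy–Schwarz, any fraction $\phi$ of the entries of $Fz_j/D$ has norm at most $4\sqrt\phi\,|z_j|$.

Arrange the rows in $D$ layers of size $2K2^w$. Each block picks one random row in each layer. The matrix $E$ adds the $i$th entry of $Fz_j/D$ to the row picked by block $j$ in layer $i$.

Put $\theta=2^{-12}$. In an ordered set of blocks, call a pick a *repeat* if an earlier block picked the same row. The number of repeats does not depend on the order. For $s\le2K$, the probability that some set of $s$ blocks has more than $\theta Ds$ repeats is at most
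$$\left(\frac{eK2^h}s\right)^s2^{Ds}\left(\frac s{2K2^w}\right)^{\theta Ds}\le2^{-\theta Dws/2},$$
provided $C_0$ is large. Summing over $s$ and including the choice of $F$ gives the stated failure bounds. Assume that no such set exists.

Given $v$, sort its blocks by decreasing $|v_j|$. Split them into consecutive sets $S_0,S_1,\dots$ of size $K$, the last possibly smaller.

For $j\in S_0$, let $\phi_j$ be the fraction of its picks that are repeats. The first $s$ values of $\sqrt{\phi_j}$ sum to at most $s\sqrt\theta$. By summation by parts, the repeats carry norm at most $4\sqrt\theta\,|v_{S_0}|=|v_{S_0}|/16$.

For $j\in S_i$ with $i\ge1$, let $\phi_j$ be the fraction of its picks that land in rows used by $S_0$. Expansion of $S_0\cup S_i$ gives $\sum_{j\in S_i}\sqrt{\phi_j}\le K\sqrt{2\theta}$. Also $|v_j|\le|v_{S_{i-1}}|/K$. Over all $i\ge1$, these picks carry norm at most $\sqrt2\,|v|/16$.

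Comparing the first pick in each row used by $S_0$ with all other picks in that row gives
$$|v_{S_0}|\le\|Ev\|+\tfrac{2+\sqrt2}{16}|v|\le\|Ev\|+\tfrac14|v|. \tag{10}$$

Let $\hat z$ minimize $|\hat z|+2\|y-E\hat z\|$. Put $v=\hat z-z$ and $\rho=\|y-Ez\|$. Since $z$ occupies at most $K$ blocks, (10) implies
$$|\hat z|-|z|\ge|v|-2|v_{S_0}|\ge\tfrac12|v|-2\|Ev\|.$$
Optimality implies
$$|\hat z|-|z|\le2\rho-2\|y-E\hat z\|\le4\rho-2\|Ev\|.$$
Hence $|v|\le8\rho$, and $\|v\|\le16\sqrt\beta\,\rho$. ∎
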